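# An Elementary Proof of the Validity and Power of Heavy-Tailed Combination Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed combination tests merge dependent p-values by adding heavy-tailed transforms of them. Gui, Mao, Wang and Wang proved that, under any multivariate regularly varying copula, the limiting ratio of type-I error to nominal level depends on the transformation only through its tail index $\gamma$. The ratio equals one at $\gamma=1$, and it is strictly increasing in $\gamma$ unless the p-values are asymptotically independent. Existing proofs rest on exponent measures, vague convergence and the spectral decomposition. We prove the full theorem without any of these. Inclusion–exclusion on a finite family of events shows that the limit exists, and a one-line inequality for truncated sums then gives its value at $\gamma=1$ and the equality case. The same argument yields the accompanying results on power and on the comparison with Bonferroni's test.

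## 1 Introduction

### 1.1 Background

The harmonic mean p-value (Wilson, 2019) and the Cauchy combination test (Liu and Xie, 2020) are standard tools for testing a global null when the dependence among the p-values is unknown. Each maps the p-values to a heavy-tailed scale and calibrates their sum as if the terms were independent. As the level $\alpha$ tends to zero, this calibration is correct for asymptotically independent p-values (Liu and Xie, 2020; Fang et al., 2023; Gui et al., 2025a).

Gui et al. (2025b, Theorem 4.1) extended the theory to all multivariate regularly varying (MRV) copulas. For transformations that are bounded below, they showed that the limiting scaled type-I error $q(\gamma)$ is a non-decreasing function of the tail index, that $q(1)=1$, and that $q$ takes the same value twice only under asymptotic independence.

Their proof passes through multivariate extreme value theory. It takes the exponent measure of the limiting copula and its polar decomposition from Beirlant et al. (2004). It then shows that the transformed statistics have an MRV distribution, and obtains a second limit measure by vague convergence (Resnick, 2007, Theorem 6.1). A change of variables between the two measures expresses $q(\gamma)$ as an integral against the spectral measure. A separate lemma handles the left endpoint of the transformation.

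The other general treatments known to us use the same theory. Spectral integrals for the tail of a sum, and their analysis by norm inequalities, go back to Barbe et al. (2006) and Embrechts et al. (2009). Chakraborty et al. (2025) independently proved calibration at $\gamma=1$, using a spectral formula for homogeneous statistics from Janßen et al. (2023). Liu (2026, Sections 2–3) also derives this case from the polar representation. For Archimedean dependence, Chen et al. (2026) use weak convergence to an explicit limiting density. In the spectral proofs the last calculation is short, and the work lies in the convergence and representation theorems that precede it.

### 1.2 Our contributions

We prove the theorem of Gui et al. (2025b) directly from the definition of an MRV copula, for all dimensions, weights, tail indices and admissible transformations. No limit measure is constructed, and no theorem on regular variation or extreme values is invoked. The proof rests on two observations.

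First, up to a small relative change in $t$, a sum of $n$ terms $X_i$ exceeds $t$ exactly when at least $m$ of the $nm$ events $\{X_i>kt/m\}$, $k\le m$, occur. The MRV assumption controls unions of these events. Inclusion–exclusion therefore shows that $q(\gamma)$ exists and depends on the transformation only through $\gamma$.

Second, any linear inequality among non-negative random variables $Z$ is inherited by the constants $\lim_{t\to\infty}t\,\mathbb P(Z\ge t)$, whatever the dependence. This gives both $q(1)=1$ and the equality case, so a formula for $q(\gamma)$ is never needed.

Both observations have precedents. The second is a scalar version of the argument for the additivity of the Dixmier trace (Dixmier, 1966); see also Cwikel and Fefferman (1984) for logarithmic averages on weak $L^1$. Truncated linear functions are used to bound sums of dependent risks by Embrechts and Puccetti (2006), and approximating the distribution of a sum by boxes is a familiar numerical device (Arbenz et al., 2011). As in the earlier proofs, monotonicity in $\gamma$ comes from the ordering of $\ell_p$ norms. The theorems of Section 4 are due to Gui et al. (2025b), and our contribution is their proof.

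### 1.3 Notations

We write $a\wedge b=\min(a,b)$, $a^+=\max(a,0)$, and $f\sim g$ when $f/g\to1$. A distribution function $F$ has survival function $\overline F=1-F$ and quantile function $Q_F(u)=\inf\{x:F(x)\ge u\}$, where $Q_F(0)$ means the left endpoint of the support. The unit simplex is $\Delta=\{\mathbf y\in[0,\infty)^n:\sum_i y_i=1\}$. For $\mathbf y\in[0,\infty)^n$, put

$$
N_\gamma(\mathbf y)=\Big(\sum_{i=1}^n y_i^{1/\gamma}\Big)^{\gamma}\quad(\gamma>0),\qquad N_0(\mathbf y)=\max_i y_i .
$$

## 2 Heavy-tailed combination test

Let $P_1,\dots,P_n$ be p-values, with $n$ fixed, and let $\omega_1,\dots,\omega_n$ be positive weights with sum $n$. We use the definitions of Gui et al. (2025b).

**Definition 2.1.** For $\gamma>0$, a distribution function $F$ belongs to $\mathscr R_{-\gamma}$ if $\overline F(tx)/\overline F(t)\to x^{-\gamma}$ as $t\to\infty$, for every $x>0$. It belongs to $\mathscr R^*_{-\gamma}$ if, in addition, its support is an interval $[c,\infty)$, $c\in\mathbb R$, on which it is continuous and strictly increasing.

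**Definition 2.2** (Weighted heavy-tailed combination test). For $F\in\mathscr R^*_{-\gamma}$, set

$$
X_i=Q_F\big((1-P_i/\omega_i)^+\big),\qquad S=\sum_{i=1}^nX_i,\qquad
P^{F,\boldsymbol\omega}_{\rm comb}=1\wedge n^{1-\gamma}\,\overline F(S/n).
$$

Each $X_i$ is at least $c$ and is a non-decreasing function of $1-P_i$. For $t\ge c$,

$$
\{X_i>t\}=\{P_i<\omega_i\overline F(t)\}. \tag{1}
$$

For small $\alpha$, let $t_\alpha=nQ_F(1-\alpha n^{\gamma-1})$. Then $\overline F(t_\alpha/n)=\alpha n^{\gamma-1}$ and $t_\alpha\to\infty$ as $\alpha\downarrow0$, so

$$
\{P^{F,\boldsymbol\omega}_{\rm comb}\le\alpha\}=\{S\ge t_\alpha\},\qquad \overline F(t_\alpha)\sim\alpha/n. \tag{2}
$$

**Example 2.1** (Harmonic mean p-value). Unit weights and $\overline F(x)=1/x$ on $[1,\infty)$ give $P^{\rm HMP}=n/\sum_iP_i^{-1}$, a test with $\gamma=1$.

## 3 Multivariate regularly varying copula

This section recalls the dependence assumption and states the three propositions that carry the argument. All proofs are in Section S1.

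### 3.1 Definition of MRV copulas

Let $C$ be a copula, and take $\mathbf U$ such that $(1-U_1,\dots,1-U_n)$ has distribution function $C$. The tail dependence function of $C$ is

$$
D(\mathbf u)=1-C(1-u_1,\dots,1-u_n)=\mathbb P(U_i\le u_i\text{ for some }i).
$$

A random vector $\mathbf Z$ has copula $C$ when, for all $z_i\in[-\infty,\infty]$,

$$
\mathbb P(Z_i>z_i\text{ for some }i)=D\big(\mathbb P(Z_1>z_1),\dots,\mathbb P(Z_n>z_n)\big). \tag{3}
$$

If such a $\mathbf Z$ has continuous marginals and the $\phi_i$ are non-decreasing, then $(\phi_i(Z_i))_i$ also has copula $C$, because each event $\{\phi_i(Z_i)>x\}$ agrees almost surely with some $\{Z_i>z\}$.

**Definition 3.1** (MRV copula). The copula $C$ is MRV if $\ell(\mathbf v)=\lim_{s\downarrow0}D(s\mathbf v)/s$ exists for every $\mathbf v\in[0,\infty)^n$.

Clearly $\ell(a\mathbf v)=a\ell(\mathbf v)$ for $a\ge0$, and $\ell(\mathbf v)\ge\max_iv_i$. Raising one argument of $D$ by $\delta$ raises $D$ by an amount in $[0,\delta]$, and $\ell$ inherits this property. In particular $D$ is Lipschitz, so

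$$
D(\mathbf u)/s\to\ell(\mathbf v)\quad\text{whenever } s\downarrow0\text{ and }\mathbf u/s\to\mathbf v. \tag{4}
$$

By (4), the limiting copula $C^*(\mathbf u)=\lim_{t\to\infty}C(u_1^{1/t},\dots,u_n^{1/t})^t$ equals $\exp\{-\ell(-\log u_1,\dots,-\log u_n)\}$ on $(0,1]^n$.

**Definition 3.2** (Asymptotic independence). The coordinates in $I\subseteq\{1,\dots,n\}$ are asymptotically independent if their limiting copula is the product copula. Equivalently, $\ell(\mathbf v)=\sum_iv_i$ for every $\mathbf v$ that vanishes outside $I$. This always holds when $|I|=1$.

### 3.2 Tail constants

**Definition 3.3** (Tail constant). A random variable $Z\ge0$ has tail constant $\tau(Z)=\lim_{t\to\infty}t\,\mathbb P(Z\ge t)$ if this limit exists and is finite.

Tail constants can be manipulated like expectations, provided that they exist.

**Proposition 3.1.** *Let $Z_1,\dots,Z_k\ge0$ be arbitrarily dependent random variables with tail constants, and let $a_1,\dots,a_k\in\mathbb R$. If $\sum_ja_jZ_j\ge0$, then $\sum_ja_j\tau(Z_j)\ge0$.*

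### 3.3 Tails of sums under MRV copulas

Fix an MRV copula $C$ and a vector $\mathbf w\in\Delta$, whose entries will be the relative sizes of the marginal tails. With $\mathbf U$ as in Section 3.1, define

$$
\mathbf Y=(w_1/U_1,\dots,w_n/U_n),\qquad h(\gamma)=\tau\big(N_\gamma(\mathbf Y)\big).
$$

Since $\mathbb P(N_0(\mathbf Y)\ge t)=D(\mathbf w/t)$ for $t\ge1$, we have $h(0)=\ell(\mathbf w)$. The next result shows that $h(\gamma)$ also exists for $\gamma>0$, and that it governs sums with tail index $\gamma$.

**Proposition 3.2.** *For every $\gamma>0$, the constant $h(\gamma)$ exists. Moreover, let $\mathbf X$ be any random vector that is bounded below and has copula $C$. Suppose that $V(t)=\sum_i\mathbb P(X_i>t)$ is positive and*

$$
\lim_{t\to\infty}\frac{\mathbb P(X_i>tx)}{V(t)}=w_ix^{-\gamma}\qquad\text{for all }x>0\text{ and all }i. \tag{5}
$$

*Then $\mathbb P(\sum_iX_i\ge t)/V(t)\to h(\gamma)$ as $t\to\infty$.*

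Proposition 3.1 now turns pointwise relations among the functions $N_\gamma$ into properties of $h$.

**Proposition 3.3.** *We have $h(1)=1$. For any $\gamma_1>\gamma_2\ge0$, we have $h(\gamma_1)\ge h(\gamma_2)$, with equality if and only if the coordinates in $\{i:w_i>0\}$ are asymptotically independent.*

## 4 Combination test under MRV copula

We now state the results of Gui et al. (2025b) that we reprove. Every limit below is a value of $h$ or a ratio of two such values.

### 4.1 Asymptotic validity

The main theorem concerns the limiting scaled type-I error

$$
q(\gamma)=\lim_{\alpha\downarrow0}\frac{\mathbb P\big(P^{F,\boldsymbol\omega}_{\rm comb}\le\alpha\big)}{\alpha},\qquad F\in\mathscr R^*_{-\gamma},
$$

where the probability is taken under the global null.

**Theorem 4.1.** *Let the $P_i$ be standard uniform, and let $(1-P_1,\dots,1-P_n)$ have an MRV copula.*

1. *The limit $q(\gamma)$ exists and is the same for all $F\in\mathscr R^*_{-\gamma}$.*
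2. *For any $\gamma_1>\gamma_2>0$, we have $q(\gamma_1)\ge q(\gamma_2)$, with equality if and only if $(1-P_1,\dots,1-P_n)$ is asymptotically independent.*
3. *We have $q(1)=1$. Hence $q(\gamma)\le1$, and the test is asymptotically valid, for every $\gamma\le1$.*

The proof identifies $q$ with $h$ for $\mathbf w=\boldsymbol\omega/n$.

### 4.2 Asymptotic power

For general marginals, write $G_i(s)=\mathbb P(P_i\le s)$. Say that $j$ dominates $i$ if $G_i(s)/G_j(s)\to0$ as $s\downarrow0$. The set $I_{\mathbf P}$ of dominating signals consists of the indices that are not dominated.

**Assumption 1.**

1. Every $G_i$ is continuous.
2. The copula of $(1-P_1,\dots,1-P_n)$ is MRV.
3. For $i,j\in I_{\mathbf P}$, the ratio $G_i(s)/G_j(s)$ has a limit in $(0,\infty)$ as $s\downarrow0$. For some $i\in I_{\mathbf P}$, $F_0\in\mathscr R_{-1}$ and $\beta\in(0,1]$, the distribution of $Q_{F_0}(1-P_i)$ lies in $\mathscr R_{-\beta}$.

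The limiting scaled power is

$$
\tilde q(\gamma)=\lim_{\alpha\downarrow0}\frac{\mathbb P\big(P^{F,\boldsymbol\omega}_{\rm comb}\le\alpha\big)}{\sum_iG_i(\omega_i\alpha/n)},\qquad F\in\mathscr R^*_{-\gamma}.
$$

**Theorem 4.2.** *Under Assumption 1, $\tilde q(\gamma)$ exists and is the same for all $F\in\mathscr R^*_{-\gamma}$. For any $\gamma_1>\gamma_2>0$, we have $\tilde q(\gamma_1)\ge\tilde q(\gamma_2)$. Strict inequality holds exactly when $|I_{\mathbf P}|\ge2$ and $(1-P_i)_{i\in I_{\mathbf P}}$ is not asymptotically independent.*

Thus $\gamma=1$ has the greatest asymptotic power among the indices that are valid for every MRV copula.

### 4.3 Comparison with the Bonferroni test

The weighted Bonferroni p-value is $P^{\boldsymbol\omega}_{\rm bon}=1\wedge n\min_i(P_i/\omega_i)$. It corresponds to the endpoint $h(0)$, which Proposition 3.3 already covers.

**Theorem 4.3.** *Under Assumption 1, for $F\in\mathscr R^*_{-\gamma}$, the limit*

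$$
r(\gamma)=\lim_{\alpha\downarrow0}\frac{\mathbb P\big(P^{F,\boldsymbol\omega}_{\rm comb}\le\alpha\big)}{\mathbb P\big(P^{\boldsymbol\omega}_{\rm bon}\le\alpha\big)}
$$

*exists and lies in $[1,n^{\beta\gamma}]$. In particular, $r(\gamma)\to1$ as $\gamma\downarrow0$. It exceeds one exactly when $|I_{\mathbf P}|\ge2$ and $(1-P_i)_{i\in I_{\mathbf P}}$ is not asymptotically independent. If $\beta=1$, then for fixed marginals and weights, $r(1)$ is non-decreasing in $C^*$ under the pointwise order.*

Uniform marginals have $\beta=1$, so the last statement applies to type-I errors as well as to power.

## 5 Discussion

The proof shows that, for $q(1)=1$, the MRV assumption is needed only to make the limit exist. For the harmonic mean p-value this can be made quantitative. Let the $P_i$ be uniform with arbitrary dependence, and put $Z_i=1/(nP_i)$ and $Z=\sum_iZ_i=1/P^{\rm HMP}\ge1$. For $t\ge1$,

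$$
\sum_i\big(Z_i\wedge (t/n)\big)\le Z\wedge t\le\sum_i(Z_i\wedge t).
$$

The outer terms have means $1+\log t$ and $1+\log(nt)$, and the middle term has mean $1+\int_1^t\mathbb P(Z\ge u)\,du$. Substituting $u=1/\alpha$ gives

$$
0\le\int_\varepsilon^1\Big(\frac{\mathbb P(P^{\rm HMP}\le\alpha)}{\alpha}-1\Big)\frac{d\alpha}{\alpha}\le\log n,\qquad 0<\varepsilon\le1 .
$$

Under any copula, therefore, the scaled type-I error averages to one on the logarithmic scale, and it cannot converge to any other value.

Our argument does not produce the spectral integral for $q(\gamma)$. That formula is not part of the theorems above, but it remains useful for evaluating $q(\gamma)$ in parametric models. We have also not revisited two complementary results of Gui et al. (2025b): the bound attained under complete dependence and the corollary for the untruncated Cauchy test.

---

# Supplementary Information

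## S1 Proofs of theoretical results

Sections S1.1–S1.4 form the complete proof of the main theorem. Sections S1.5 and S1.6 treat power.

### S1.1 Proof of Proposition 3.1

Since $\tau(aZ)=a\tau(Z)$ for $a\ge0$, we may absorb $|a_j|$ into $Z_j$ and write the hypothesis as $\sum_{j\in J}Z_j\le\sum_{j\notin J}Z_j$, where $J=\{j:a_j<0\}$. Then, for every $t>0$,

$$
\sum_{j\in J}(Z_j\wedge t)\le\Big(\sum_{j\in J}Z_j\Big)\wedge kt\le\sum_{j\notin J}(Z_j\wedge kt). \tag{6}
$$

Any $Z$ with a tail constant satisfies

$$
\mathbb E(Z\wedge t)=\int_0^t\mathbb P(Z\ge u)\,du=\big(\tau(Z)+o(1)\big)\log t .
$$

Take expectations in (6), divide by $\log t$, and let $t\to\infty$. As $\log(kt)\sim\log t$, we get $\sum_{j\in J}\tau(Z_j)\le\sum_{j\notin J}\tau(Z_j)$. ∎

### S1.2 Proof of Proposition 3.2

Let $\mathbf X$ satisfy the hypotheses and put $S=\sum_iX_i$. Fix an integer $m>n$. Let $A(t)$ be the event that at least $m$ of the $nm$ events

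$$
B_{ik}=\{X_i>kt/m\},\qquad 1\le i\le n,\quad 1\le k\le m,
$$

occur.

**The probability of $A(t)$.** A union of some of the $B_{ik}$ has the form $\{X_i>tx_i\text{ for some }i\}$, with fixed $x_i\in(0,\infty]$. By (3), (4) and (5), its probability divided by $V(t)$ tends to $\ell(w_1x_1^{-\gamma},\dots,w_nx_n^{-\gamma})$.

Now $A(t)$ says that no $nm-m+1$ of the $B_{ik}$ all fail, so it is a finite intersection of such unions $E_j$. The inclusion–exclusion formula

$$
\mathbb P\Big(\bigcap_jE_j\Big)=\sum_{J\ne\emptyset}(-1)^{|J|+1}\,\mathbb P\Big(\bigcup_{j\in J}E_j\Big)
$$

shows that $\mathbb P(A(t))/V(t)$ has a finite limit $L_m$, which depends only on $m$, $\ell$, $\mathbf w$ and $\gamma$.

**Comparison with the sum.** Let $K_i$ count the integers $k\ge1$ with $X_i>kt/m$. Then

$$
A(t)=\Big\{\sum_i(K_i\wedge m)\ge m\Big\}=\Big\{\sum_iK_i\ge m\Big\}.
$$

Since $\mathbf X$ is bounded below, for large $t$ we have $X_i\ge-t/m$, and hence $|K_i-mX_i/t|\le1$. Therefore

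$$
\{S\ge(1+n/m)t\}\subseteq A(t)\subseteq\{S\ge(1-n/m)t\}.
$$

Summing (5) over $i$ gives $V(tx)/V(t)\to x^{-\gamma}$, so these inclusions yield

$$
(1-n/m)^\gamma L_m\le\liminf_{t\to\infty}\frac{\mathbb P(S\ge t)}{V(t)}\le\limsup_{t\to\infty}\frac{\mathbb P(S\ge t)}{V(t)}\le(1+n/m)^\gamma L_m .
$$

Letting $m\to\infty$, we see that $\mathbb P(S\ge t)/V(t)$ has a finite limit, equal to $\lim_mL_m$. This limit is thus the same for every $\mathbf X$ satisfying the hypotheses.

One such vector is $X_i=Y_i^{1/\gamma}$. It has copula $C$, and $\mathbb P(X_i>t)=w_it^{-\gamma}$ for $t\ge1$. For this vector,

$$
\mathbb P(S\ge t)/V(t)=t^\gamma\,\mathbb P\big(N_\gamma(\mathbf Y)\ge t^\gamma\big).
$$

Hence $h(\gamma)$ exists and is the common limit. ∎

### S1.3 Proof of Proposition 3.3

**The value at one.** We have $N_1(\mathbf Y)=\sum_iY_i$ and $\tau(Y_i)=w_i$. Proposition 3.1, applied in both directions, gives $h(1)=\sum_iw_i=1$.

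**Monotonicity.** For $\gamma_1>\gamma_2\ge0$, the continuous function $g=N_{\gamma_1}-N_{\gamma_2}$ vanishes on the coordinate axes and is positive elsewhere on $[0,\infty)^n$. Indeed, scale a point $\mathbf y$ off the axes so that $\sum_iy_i^{1/\gamma_1}=1$. Then every $y_i<1$, and so $N_{\gamma_2}(\mathbf y)<1$. In particular, $h(\gamma_1)\ge h(\gamma_2)$.

**Equality.** Suppose that $h(\gamma_1)=h(\gamma_2)$. Take any pair $\gamma_3>\gamma_4\ge0$, put $f=N_{\gamma_3}-N_{\gamma_4}$, and let $\varepsilon>0$. The compact set $\{\mathbf y\in\Delta:f(\mathbf y)\ge\varepsilon\}$ avoids the axes, so $f/g$ is bounded on it by some $M\ge0$. Hence

$$
f\le Mg+\varepsilon N_1
$$

on $\Delta$, and by homogeneity on all of $[0,\infty)^n$. Evaluating at $\mathbf Y$ and applying Proposition 3.1,

$$
0\le h(\gamma_3)-h(\gamma_4)\le M\{h(\gamma_1)-h(\gamma_2)\}+\varepsilon h(1)=\varepsilon .
$$

Thus equality for one pair forces equality for every pair. It is therefore equivalent to $h(0)=h(1)$, that is, to $\ell(\mathbf w)=1$.

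Finally, $d(\mathbf v)=\sum_iv_i-\ell(\mathbf v)$ is homogeneous and non-decreasing in each coordinate, by Section 3.1. Any $\mathbf v$ that vanishes outside $\{i:w_i>0\}$ satisfies $\mathbf 0\le\mathbf v\le a\mathbf w$ for some $a$, and so $0\le d(\mathbf v)\le a\,d(\mathbf w)$. Hence $\ell(\mathbf w)=1$ if and only if $d(\mathbf v)=0$ for all such $\mathbf v$, which is Definition 3.2. ∎

### S1.4 Proof of Theorem 4.1

The vector $\mathbf X$ of Definition 2.2 is bounded below and has the copula of $(1-P_1,\dots,1-P_n)$. By (1), $\mathbb P(X_i>t)=\omega_i\overline F(t)$ for large $t$. Thus $V(t)=n\overline F(t)$ for large $t$, and (5) holds with $w_i=\omega_i/n>0$. By (2), $V(t_\alpha)\sim\alpha$, so Proposition 3.2 gives

$$
q(\gamma)=\lim_{\alpha\downarrow0}\frac{\mathbb P(S\ge t_\alpha)}{V(t_\alpha)}=h(\gamma).
$$

The function $h$ does not involve $F$, and the remaining claims are Proposition 3.3. ∎

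### S1.5 Proof of Theorem 4.2

Only the marginal tails need attention. Relabel so that the index singled out in Assumption 1(3) is $1$. Throughout, let $s\downarrow0$ and $s'\sim vs$, where $v>0$ is fixed.

We first show that $G_1(s')/G_1(s)\to v^\beta$. Put $x=Q_{F_0}(1-s)$, which tends to infinity. For every $\lambda>1$ we eventually have $\overline F_0(x)\le s\le\overline F_0(x/\lambda)$, so $\overline F_0(x)\sim s$. If $0<a<v<b$, then eventually

$$
\overline F_0(x/a)\le s'\le\overline F_0(x/b).
$$

The survival function of $Q_{F_0}(1-P_1)$ is $G_1\circ\overline F_0$. By Assumption 1(3), all limit points of $G_1(s')/G_1(\overline F_0(x))$ therefore lie in $[a^\beta,b^\beta]$, and so this ratio tends to $v^\beta$. Dividing by the case $s'=s$ proves the claim.

Domination is a strict partial order on a finite set, so every index outside $I_{\mathbf P}$ is dominated by one inside. Hence $G_i(s)/G_1(s)$ has a finite limit $b_i$, which is positive exactly when $i\in I_{\mathbf P}$. Writing $G(s)=\sum_iG_i(\omega_is)$, we obtain

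$$
\frac{G_i(\omega_is')}{G(s)}\to w_iv^\beta,\qquad w_i=\frac{b_i\omega_i^\beta}{\sum_jb_j\omega_j^\beta}. \tag{7}
$$

By (1), $\mathbb P(X_i>t)=G_i(\omega_i\overline F(t))$ and $V(t)=G(\overline F(t))$ for $t\ge c$. Taking $s=\overline F(t)$ and $s'=\overline F(tx)$ in (7), for fixed $x>0$, gives (5) with $\beta\gamma$ in place of $\gamma$. Taking $s=\alpha/n$ and $s'=\overline F(t_\alpha)$ and summing over $i$ gives $V(t_\alpha)\sim G(\alpha/n)$. Proposition 3.2 and (2) now yield

$$
\tilde q(\gamma)=h(\beta\gamma).
$$

Neither $\mathbf w$ nor $\beta$ depends on $F$, and $\{i:w_i>0\}=I_{\mathbf P}$. Proposition 3.3 completes the proof. ∎

### S1.6 Proof of Theorem 4.3

Keep the notation of Section S1.5. By continuity of the marginals, (3), (4) and (7),

$$
\frac{\mathbb P(P^{\boldsymbol\omega}_{\rm bon}\le\alpha)}{G(\alpha/n)}
=\frac{D\big(G_1(\omega_1\alpha/n),\dots,G_n(\omega_n\alpha/n)\big)}{G(\alpha/n)}\to\ell(\mathbf w)=h(0)>0 .
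$$

Hence $r(\gamma)=h(\beta\gamma)/h(0)$. The bounds follow from $N_0\le N_{\beta\gamma}\le n^{\beta\gamma}N_0$. The criterion for $r(\gamma)>1$ is Proposition 3.3 for the pair $(\beta\gamma,0)$. If $\beta=1$, then

$$
r(1)=\frac1{\ell(\mathbf w)}=\frac{1}{-\log C^*(e^{-w_1},\dots,e^{-w_n})}.
$$

This is non-decreasing in $C^*$, since $\mathbf w$ is determined by the marginals and the weights. ∎
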